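# The Conditional Independence Graphs Compatible with a Wavelet Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has recently been proposed that the conditional independence graph of a stationary time series can be read from its inverse wavelet spectra. In this article we determine, for every Daubechies wavelet, what the wavelet covariances reveal about this graph among Gaussian processes with summable autocovariances and a positive definite spectral density. When the density is Hölder continuous at frequency zero, a graph is compatible with the covariances at all scales if and only if it contains the edges active at frequency zero, and joins by a path any two channels that are correlated at some scale. For finitely many scales only the second condition remains, and every graph satisfying it is realised by a VARMA process. We also construct, for each graph on a fixed set of at least three nodes, an explicit moving average with that graph and the wavelet spectrum of white noise. These processes can be chosen so that no estimator based on the time-averaged periodic wavelet periodograms, even at all available scales, asymptotically beats guessing by more than a prescribed margin. Their graphs can be estimated consistently from the raw data.

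## 1 Introduction

In a graphical model for a multivariate time series, two channels are joined by an edge when they remain dependent given the trajectories of all other channels. For stationary Gaussian processes, the missing edges of this conditional independence graph ($\mathcal{CIG}$) are the entries of the inverse spectral density that vanish at every frequency (Dahlhaus, 2000). This characterisation underlies penalised Fourier-domain estimators such as that of Jung et al. (2015).

A second line of work uses the multivariate locally stationary wavelet (mvLSW) framework of Nason et al. (2000) and Park et al. (2014), which describes dependence by one matrix $\mathbf S_j$ per scale. Gibberd and Nelson (2015) estimated sparse inverses of these matrices. Shelley et al. (2025, Proposition 1) state that an edge is missing from the $\mathcal{CIG}$ exactly when the corresponding entry of $\mathbf S_j^{-1}$ vanishes at all scales. They build the estimator `WavTSglasso` on this statement, give support recovery results at each fixed scale, and apply the method to vector autoregressive (VAR) and VARMA series. Jiménez-Varón et al. (2026) state a related equivalence for a nonstationary network model.

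`WavTSglasso` sees the data only through the time-averaged wavelet periodograms. One may hope to improve it with other penalties, or with other ways of selecting and combining scales. In this article we establish how far such improvements can go.

We first characterise all graphs compatible with the wavelet covariances of a Gaussian process, assuming summable autocovariances and a positive definite density that is Hölder continuous at zero. The only constraints come from connectivity and from frequency zero, and the latter is invisible at any finite collection of scales. In particular, any connected $\mathcal{CIG}$ can coexist with any sequence of scale-wise graphs, so the equivalence of Shelley et al. (2025) fails in both directions over this class. We then prove a lower bound, in fixed dimension and with periodic boundary handling, for every estimator based on the time-averaged periodograms.

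The closest earlier result known to us is that of Greenhall (1998), who characterised the univariate spectra sharing an Allan variance, the Haar case of the wavelet variance. Guerrier et al. (2013) use wavelet variances to fit parametric models. Ambiguity of the spectrum does not settle which graphs can occur, because a graph imposes nonlinear constraints at every frequency. The lower bounds of Hannak et al. (2014) for time series graph selection, and the hardness result of Shah and Peters (2020) for conditional independence testing, concern procedures that see all the data. Our bound concerns fixed processes that the full data distinguish, so it isolates the loss caused by the wavelet summary.

Section 2 fixes notation, Section 3 gives the identification results and Section 4 gives the lower bound. Section 5 concludes, and the proofs are in Appendix A.

## 2 Background

### 2.1 Conditional Independence Graphs

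Functions of frequency are $2\pi$-periodic, and $\int h$ denotes the mean of $h$ over a period. Let $\mathbf X$ be a $P$-dimensional, zero-mean stationary Gaussian process with autocovariances $\mathbf c(\tau)$. We call $\mathbf X$ *regular* if these are absolutely summable and $\mathbf f(\omega)=\sum_\tau\mathbf c(\tau)e^{-\mathrm i\tau\omega}$ is positive definite for all $\omega$. Writing $\mathbf Q=\mathbf f^{-1}$, distinct nodes $p,q$ are adjacent in the $\mathcal{CIG}$ if and only if $\mathbf Q_{p,q}\not\equiv0$. A regular process is VARMA when $\mathbf f$ is rational in $e^{\mathrm i\omega}$, and a finite moving average when $\mathbf f$ is a trigonometric polynomial.

Let $G$ be a graph on $\{1,\dots,P\}$ with edge set $\mathcal E$. A matrix is *supported on* $G$ if its off-diagonal entries vanish outside $\mathcal E$. We use two sets of real symmetric matrices:

- $\mathcal M_G$ consists of the positive definite matrices whose inverse is supported on $G$;
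- $\mathcal B_G$ consists of the matrices that are block diagonal with respect to the connected components of $G$.

Note that $\mathcal M_G\subset\mathcal B_G$. We write $\mathrm{Id}$ for the identity, $|\cdot|$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product.

### 2.2 Wavelet Covariances and Spectra

Throughout, we fix a Daubechies wavelet with $N\ge1$ vanishing moments and any choice of phase. The case $N=1$ is the Haar wavelet. The normalised squared gain of the low-pass filter is
$$
m(\omega)=\cos^{2N}(\omega/2)L(\omega),\qquad L(\omega)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(\omega/2).
$$
It has degree $2N-1$ and satisfies $m(\omega)+m(\omega+\pi)=1$ (Daubechies, 1992, Chapter 6). Put
$$
\phi_j(\omega)=\prod_{k=0}^{j-1}2m(2^k\omega),\qquad \gamma_j(h)=\int\phi_jh,\qquad j\ge0.
$$
The scale-$j$ wavelet has squared gain $\breve\Psi_j=2m(2^{j-1}\omega+\pi)\phi_{j-1}=2\phi_{j-1}-\phi_j$. The covariance matrix of the scale-$j$ wavelet coefficients, which we call the *wavelet covariance*, is therefore
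$$
\boldsymbol\beta_j=\int\breve\Psi_j\mathbf f=2\gamma_{j-1}(\mathbf f)-\gamma_j(\mathbf f),\qquad j\ge1.\tag{1}
$$

We say that $\mathbf X$ has *wavelet spectrum* $\{\mathbf S_j\}$ if $\boldsymbol\beta_j=\sum_lC_{jl}\mathbf S_l$ for all $j$, where $C_{jl}=\int\breve\Psi_j\breve\Psi_l$. This is the relation that the usual bias correction inverts. It holds whenever $\mathbf X$ has an exact mvLSW representation, that is, when $\mathbf f=\sum_l\mathbf S_l\breve\Psi_l$ almost everywhere. We do not require such a representation, since it forces $\mathbf f$ to be real and so excludes most VAR processes.

Given $T=2^J$ observations, let $\mathbf d_{j,k}$ be the non-decimated wavelet coefficients of their periodic extension. The *time-averaged periodograms* are
$$
\bar{\mathbf I}_j=\frac1T\sum_{k=0}^{T-1}\mathbf d_{j,k}\mathbf d_{j,k}^\top,\qquad j=1,\dots,J.
$$

## 3 Identification from Wavelet Covariances

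### 3.1 Identification from All Scales

We call $G$ *compatible* with $\mathbf X$ if some regular process has $\mathcal{CIG}$ exactly $G$ and has the same wavelet covariances as $\mathbf X$ at every scale $j\ge1$.

**Theorem 1 (Compatible graphs).** *Let $\mathbf X$ be regular, with $|\mathbf f(\omega)-\mathbf f(0)|=\mathcal O(|\omega|^a)$ as $\omega\to0$ for some $a>0$. A graph $G$ is compatible with $\mathbf X$ if and only if*

- **(C1)** *$\boldsymbol\beta_j\in\mathcal B_G$ for all $j\ge1$, and*
- **(C2)** *$\mathbf Q(0)$ is supported on $G$.*

*The process realising $G$ can be chosen to have a Hölder continuous spectral density.*

**Corollary 1 (Identifiable edges).** *In the setting of Theorem 1, let $P\ge3$. A pair $(p,q)$ is an edge of every compatible graph if and only if $\mathbf Q_{p,q}(0)\neq0$. No pair is missing from every compatible graph.*

**Practical interpretation of Theorem 1.** Every connected graph satisfies (C1). Condition (C2) arises because $\boldsymbol\beta_j\to\mathbf f(0)$ as $j\to\infty$. The only edges that wavelet covariances can certify are thus those of the long-run precision matrix, and they are certified by the limit of the coarse scales.

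### 3.2 Finitely Many Scales and VARMA Processes

The ambiguity persists among processes with finitely many parameters.

**Theorem 2 (VARMA realisations).** *Let $\mathbf X$ be regular.*

*(a) Let $J_0<\infty$. Some regular process with $\mathcal{CIG}$ equal to $G$ shares $\boldsymbol\beta_1,\dots,\boldsymbol\beta_{J_0}$ with $\mathbf X$ if and only if these matrices lie in $\mathcal B_G$. That process can be chosen to be VARMA.*

*(b) Suppose that $\mathbf f$ is infinitely differentiable, that (C1) holds, and that $\mathbf Q_{p,q}(\omega)=\mathcal O(|\omega|^{2N-1})$ as $\omega\to0$ for each missing edge $(p,q)$ of $G$. Then $G$ is compatible with $\mathbf X$ through a process with infinitely differentiable density, which is VARMA if $\mathbf X$ is.*

For the Haar wavelet, the condition on $\mathbf Q$ in (b) is exactly (C2). In that case the characterisation of Theorem 1 holds within the class of regular VARMA processes.

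**Corollary 2 (Arbitrary scale-wise graphs).** *Let $G$ be connected, and let $H_1,H_2,\dots$ be any graphs on the same nodes. There is a regular process with infinitely differentiable density and $\mathcal{CIG}$ equal to $G$, having a positive definite wavelet spectrum such that the off-diagonal support of $\mathbf S_j^{-1}$ is exactly $H_j$ for every $j$. If all but finitely many $H_j$ are empty, the process can be chosen to be VARMA.*

For example, every $H_j$ may be the complement of $G$. All scales then agree with one another, and each is wrong about every pair of nodes.

**Exact mvLSW processes.** The processes above need not have an exact mvLSW representation. Requiring one makes $\mathbf f$ identifiable, but does not restore the scale-wise criterion. Let $\boldsymbol\Sigma_\pm$ be the $3\times3$ matrices with entries $(\pm1/2)^{|p-q|}$. Take $\mathbf S_1=\boldsymbol\Sigma_+/2$ and $\mathbf S_j=2^{-j}\boldsymbol\Sigma_-$ for $j\ge2$. Then $(\mathbf S_j^{-1})_{1,3}=0$ for all $j$, whereas $\mathbf f=(1-m)\boldsymbol\Sigma_++m\boldsymbol\Sigma_-$ gives $\mathbf Q_{1,3}(\pi/2)=-4/15$. The proof of Shelley et al. (2025, Proposition 1) identifies the scale-$j$ part of a residual with the residual of the scale-$j$ part, and these differ in general.

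## 4 A Lower Bound for Periodogram-Based Estimators

Equal wavelet covariances do not by themselves rule out consistent estimation. The number of periodograms grows with $T$, and their fluctuations could carry information that their means do not. We now control their joint law for an explicit family.

Fix a power of two $B>16N$, and define
$$
\chi(\omega)=m(\omega+\pi)\cos\{(2N+1)\omega\},\qquad z_i(\omega)=\chi(B^i\omega),\quad i\ge1.\tag{2}
$$
Number the edges of $G$, and let $\mathbf u_i$ be the sum of the standard basis vectors at the two ends of edge $i$. With $\operatorname{adj}$ denoting the adjugate, set
$$
\mathbf f_{G,\epsilon}(\omega)=\operatorname{adj}\Big(\mathrm{Id}+\epsilon\sum_{i=1}^{|\mathcal E|}z_i(\omega)\mathbf u_i\mathbf u_i^\top\Big).\tag{3}
$$

**Theorem 3 (Indistinguishability from white noise).** *Fix $P\ge3$. There are $\epsilon_0,c,C>0$, depending only on $P$, $N$ and $B$, such that the following hold for $0<\epsilon\le\epsilon_0$ and all $T=2^J$.*

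*(a) For every $G$, the function $\mathbf f_{G,\epsilon}$ is the density of a regular finite moving average with $\mathcal{CIG}$ equal to $G$ and $\boldsymbol\beta_j=\mathrm{Id}$ for all $j\ge1$.*

*(b) The laws of $(\bar{\mathbf I}_1,\dots,\bar{\mathbf I}_J)$ under $\mathbf f_{G,\epsilon}$ and under standard Gaussian white noise are within total variation distance $C(\epsilon+T^{-c})$.*

*(c) Every estimator $\hat G$ computed from these periodograms, possibly with additional randomisation, satisfies*
$$
2^{-\binom P2}\sum_G\mathbb P_{G,\epsilon}(\hat G=G)\le2^{-\binom P2}+C(\epsilon+T^{-c}).
$$

**Practical interpretation of Theorem 3.** Random guessing succeeds with probability $2^{-\binom P2}$. The parameter $\epsilon$ is small, but it stays fixed as $T\to\infty$. The models are then finitely many distinct moving averages, so finitely many sample autocovariances identify $G$ with probability tending to one. The bound covers `WavTSglasso` with periodic boundary handling, whatever its penalties, number of bootstrap replicates or rule for selecting scales.

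## 5 Conclusions and Further Work

For regular processes whose density is Hölder continuous at zero, wavelet covariances constrain the $\mathcal{CIG}$ only through connectivity and the long-run precision matrix. A consistency theorem for a method based on time-averaged wavelet periodograms therefore needs a further assumption. One option is a restricted parametric model. Another is to assume that every edge is active at frequency zero, which leads to coarse scales and to the target studied by Baek et al. (2023). Methods that retain lagged products of wavelet coefficients are not covered by our lower bound.

Several questions remain. Theorems 1 and 2 do not bound the order or the condition number of the realising process. For $N\ge2$, we have not determined the weakest condition at frequency zero under which the conclusion of Theorem 2(b) holds. Finally, Theorem 3 keeps $P$ fixed, and the periodogram fluctuations may become informative when $P$ grows.

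## A Proofs

The proofs adapt four classical tools: the transfer operator of a wavelet filter and its Markov normalisation (Conze and Raugi, 1990); lacunary products of Riesz type (Zygmund, 1959); rapid oscillation within a set to reach its convex hull, as in convex integration (Gromov, 1986); and integration by parts to bound total variation distances (see, e.g., Nourdin and Poly, 2013).

Below, "polynomial" means trigonometric polynomial unless a variable is named. A *density* is a positive definite Hermitian matrix function with $\mathbf F(-\omega)=\overline{\mathbf F(\omega)}$. Since $\phi_j$ is even, $\gamma_j(\mathbf F)=\gamma_j(\operatorname{Re}\mathbf F)$. Positive constants $c,C$ may change from line to line.

### A.1 Preliminary Results

Define $\mathcal Rh(\xi)=\sum_{2\omega=\xi}m(\omega)h(\omega)$, where the sum is over the two solutions modulo $2\pi$. Then
$$
\mathcal R1=1,\qquad\mathcal R\{h\,k(2\cdot)\}=k\,\mathcal Rh,\qquad\gamma_j(h)=\int\mathcal R^jh.\tag{4}
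$$
Also, $\mathcal Rh=0$ whenever $(mh)(\omega+\pi)=-(mh)(\omega)$.

**Lemma 1.** *There exist $\lambda\in(0,1/2]$ and an even polynomial $\sigma$, positive apart from a zero of order $2N$ at the origin, such that $\int\sigma=1$ and $\mathcal R\sigma=\lambda\sigma$. Moreover:*

*(a) The function $w=m\sigma/\{\lambda\sigma(2\cdot)\}$ extends to a positive even rational function with $w(\omega)+w(\omega+\pi)=1$, so that $\bar w:=\max w\in[1/2,1)$. With $\mathcal Ph(\xi)=\sum_{2\omega=\xi}w(\omega)h(\omega)$,*
$$
\mathcal R^j(\sigma h)=\lambda^j\sigma\,\mathcal P^jh,\qquad\phi_j\sigma\le C(2\lambda\bar w)^j.\tag{5}
$$

*(b) There is an even polynomial $v$ with $v(0)=v(\pi)=0$, $\mathcal Pv=0$, and $\int\sigma\,v(2^i\cdot)=1_{\{i=0\}}$ for $i\ge0$.*

*Proof.* Let $s=\sin^{2N}(\omega/2)$, and define $\mathcal R_L$ like $\mathcal R$ with $L$ in place of $m$. Since $ms=4^{-N}s(2\cdot)L$, we have $\mathcal R(se)=4^{-N}s\,\mathcal R_Le$ for any function $e$.

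The operator $\mathcal R_L$ preserves the non-zero, non-negative even polynomials of degree at most $N-1$. Brouwer's theorem, applied to those with mean one, gives such a polynomial with $\mathcal R_Le=\lambda'e$ and $\lambda'>0$. As $L\ge1$, a zero of $e$ would propagate to all its preimages under repeated doubling. These are dense, so $e>0$. Evaluating at a maximum of $e$ gives
$$
\lambda'\le2\max L=2\binom{2N-1}{N}\le\tfrac12\,4^N.
$$
Take $\sigma$ proportional to $se$ and $\lambda=4^{-N}\lambda'$.

For (a), we have $w=Le/\{\lambda'e(2\cdot)\}$, which has the stated properties. Both parts of (5) follow by iterating $m\sigma=\lambda w\,\sigma(2\cdot)$.

For (b), let $v$ be a multiple of $(m\sigma)(\omega+\pi)\cos D\omega$, where $D=2N-1+2\deg\sigma$. It vanishes at $0$ and $\pi$. Since $D$ is odd, $\mathcal R(\sigma v)=0$, and hence $\mathcal Pv=0$. The smallest modulus of a frequency present in $v$ is exactly $\deg\sigma$. Thus $\int\sigma v\ne0$, while $\int\sigma\,v(2^i\cdot)=0$ for $i\ge1$, and it remains to normalise. ∎

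**Lemma 2.** *The convex hull of $\mathcal M_G$ is the set of all positive definite matrices in $\mathcal B_G$.*

*Proof.* Let $V$ be a component of $G$, and let $\mathbf x$ be a vector with support exactly $V$. The quadratic form
$$
\mathbf y\mapsto\sum_{(p,q)\in\mathcal E,\ p,q\in V}(y_p/x_p-y_q/x_q)^2+\sum_{p\notin V}y_p^2
$$
has a positive semidefinite matrix $\mathbf K$ that is supported on $G$ and has kernel $\mathbb R\mathbf x$. Hence $(\mathrm{Id}+t\mathbf K)^{-1}\in\mathcal M_G$ tends to $\mathbf x\mathbf x^\top/|\mathbf x|^2$ as $t\to\infty$. Since $\mathcal M_G$ is a cone, its convex hull is dense in the positive semidefinite cone of $\mathcal B_G$. A convex set contains the interior of its closure, which proves the claim. ∎

**Lemma 3.** *Let $z_i$ be as in (2).*

*(a) Consider a finite product of these functions in which each occurs at most twice and $z_i$ occurs exactly once. All its frequencies have modulus at least $B^i/2$.*

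*(b) Let $S$ be finite and non-empty, and put $z_S=\prod_{i\in S}z_i$. Then $\gamma_j(z_S)=0$ for all $j\ge0$, and $\mathcal R^jz_S=0$ once $2^j>B^{\min S}$.*

*Proof.* The frequencies of $\chi$ have modulus between $2$ and $4N$. A frequency of the product in (a) has the form $\sum_\ell n_\ell B^\ell$, with $|n_\ell|\le8N$ and $n_i\ne0$. If $\ell\ge i$ is the largest index with $n_\ell\ne0$, its modulus is at least $B^\ell\{1-8N/(B-1)\}\ge B^i/2$.

For (b), put $2^n=B^{\min S}$. We can write $z_S=h(2^n\cdot)$ with $h=\chi\,k(2\cdot)$ for a polynomial $k$. Part (a) gives $\int h=0$, and $\mathcal Rh=k\,\mathcal R\chi=0$. By (4), $\mathcal R^jz_S$ equals $h(2^{n-j}\cdot)$ for $j\le n$ and vanishes for $j>n$. ∎

We shall also use the following fact. Every minor of $\mathbf K+t\mathbf u\mathbf u^\top$ is affine in $t$. Consequently $\operatorname{adj}(\mathbf K+\sum_it_i\mathbf u_i\mathbf u_i^\top)$ is affine in each $t_i$ separately.

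### A.2 Matching Small Perturbations at All Scales

Let $\mathfrak W$ be the algebra of functions that have absolutely summable Fourier coefficients and are Hölder continuous with some positive exponent.

**Lemma 4.** *Let $\boldsymbol\Sigma_0\in\mathcal M_G$, $a\in(0,1/2]$ and $\epsilon>0$. There is $\epsilon'>0$ with the following property. If $\mathbf E_j\in\mathcal B_G$ and $\sum_{j\ge0}2^{aj}|\mathbf E_j|\le\epsilon'$, then some even function $\mathbf F_0$, with values in $\mathcal M_G$ and entries in $\mathfrak W$, satisfies $\sup|\mathbf F_0-\boldsymbol\Sigma_0|\le\epsilon$ and*
$$
\gamma_j(\mathbf F_0)=\boldsymbol\Sigma_0+\mathbf E_j\quad\text{for all }j\ge0.
$$

*Proof.* Let $\mathbf u_1,\dots,\mathbf u_d$ list the edge vectors of (3) together with the standard basis vectors. The matrices $\mathbf u_i\mathbf u_i^\top$ form a basis of the real symmetric matrices supported on $G$. Expand
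$$
\mathbf A(t)=\det(\boldsymbol\Sigma_0)\operatorname{adj}\Big(\boldsymbol\Sigma_0^{-1}+\sum_it_i\mathbf u_i\mathbf u_i^\top\Big)=\sum_{S\subseteq\{1,\dots,d\}}t^S\mathbf A_S,\qquad t^S=\prod_{i\in S}t_i.
$$
Here $\mathbf A_\emptyset=\boldsymbol\Sigma_0$. The values of $\mathbf A$ lie in $\mathcal B_G$ and include a positive multiple of every member of $\mathcal M_G$. By Lemma 2, the $\mathbf A_S$ therefore span $\mathcal B_G$. Write $\mathbf E_j=\sum_Se_{j,S}\mathbf A_S$ with $\|e\|\le C\epsilon'$, where $\|e\|=\sum_{j,S}2^{aj}|e_{j,S}|$.

Take $\rho\in(0,1)$ and an integer $k_0\ge1$, both to be chosen. Constants below depend on neither. For $k\ge0$, put
$$
\rho_k=\rho2^{-ak/(2d)},\qquad z_{S,k}=\prod_{i\in S}z_{k_0+dk+i},\qquad t_i(\omega)=\sum_{k\ge0}\rho_kz_{k_0+dk+i}(\omega).
$$
Then $|t_i|\le C\rho$, and Lemma 3(b) gives $\gamma_j(t^S)=1_{\{S=\emptyset\}}$.

Let $\chi_*$ be the multiple of $m(\omega+\pi)\cos\{(2N-1)\omega\}$ with $\int\chi_*=1$. It satisfies $\mathcal R\chi_*=0$ and $|\chi_*|\le C\sigma$. By (4) and $\lambda\le1/2$,
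$$
\gamma_j\{\chi_*(2^k\cdot)\}=1_{\{j\le k\}},\qquad\gamma_j\{|\chi_*(2^k\cdot)|\}\le C\min(1,2^{k-j}).\tag{6}
$$
The number $c_S=\int z_{S,k}^2$ is positive and, by dilation invariance, does not depend on $k$ or $k_0$. Define
$$
g_{k,S}=c_S^{-1}\rho_k^{-|S|}\chi_*(2^k\cdot)\,z_{S,k}.
$$

Now expand $z_{S,k}t^{S'}$ into products of the $z_i$. The terms in which every factor of $z_{S,k}$ occurs twice sum to $1_{\{S\subseteq S'\}}\rho_k^{|S|}z_{S,k}^2t^{S'\setminus S}$. Lemma 3(a) applies to all other terms. Also, $z_{S,k}^2-c_S$ is a mean-zero function of $B^{k_0+dk+1}\omega$. Hence
$$
g_{k,S}\,t^{S'}=\chi_*(2^k\cdot)\big(1_{\{S=S'\}}+r_1+r_2\big),
$$
where $|r_1|\le C\rho$, $|r_2|\le C\rho_k^{-d}$, and all frequencies of $r_2$ have modulus at least $8N2^{k_0+2k}$.

For $j\le k_0+2k$, the polynomial $\phi_j\chi_*(2^k\cdot)$ has degree below $6N2^{k_0+2k}$, so it is orthogonal to $r_2$. With (6), this gives
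$$
\big|\gamma_j(g_{k,S}t^{S'})-1_{\{S=S',\,j\le k\}}\big|\le C\min(1,2^{k-j})\big(\rho+\rho^{-d}2^{ak/2}1_{\{j>k_0+2k\}}\big).\tag{7}
$$

Consider the operator $x\mapsto\big(\sum_{k,S}x_{k,S}\gamma_j(g_{k,S}t^{S'})\big)_{j,S'}$ on arrays with $\|x\|<\infty$. Its main part is $x\mapsto(\sum_{k\ge j}x_{k,S'})_{j,S'}$. This is bounded, and has the bounded inverse $y\mapsto(y_{j,S}-y_{j+1,S})_{j,S}$. Multiplying (7) by $2^{a(j-k)}$ and summing over $j$ shows that the remainder has norm at most
$$
C\rho+C\rho^{-d}\sup_{k\ge0}2^{ak/2-(1-a)(k_0+k)}\le C\rho+C\rho^{-d}2^{-k_0/2}.
$$
Choose $\rho$ small and then $k_0$ large. By the Neumann series, $e$ has a preimage $x$ with $\|x\|\le C\epsilon'$.

Set $g=1+\sum_{k,S}x_{k,S}g_{k,S}$ and $\mathbf F_0=g\,\mathbf A(t)$. Then $\gamma_j(gt^S)=1_{\{S=\emptyset\}}+e_{j,S}$, so $\gamma_j(\mathbf F_0)=\boldsymbol\Sigma_0+\mathbf E_j$. We have $|t_i|\le C\rho$ and $|g-1|\le C\rho^{-d}\epsilon'$. For small $\rho$, and then small $\epsilon'$, the values of $\mathbf F_0$ therefore lie in $\mathcal M_G$ and within $\epsilon$ of $\boldsymbol\Sigma_0$.

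Finally, the $k$th terms of the series for $t_i$ and $g$ are polynomials. Their degrees grow at most geometrically in $k$, and the sums of the moduli of their coefficients decay geometrically. Hence $t_i,g\in\mathfrak W$. ∎

### A.3 Imposing a Graph Away from Frequency Zero

Let $\mathfrak A$ be one of three algebras: $\mathfrak W$, the infinitely differentiable functions, or the rational functions of $e^{\mathrm i\omega}$ without poles on the circle. Each is closed under conjugation, under $h\mapsto h(2\cdot)$ and under $\mathcal P$. Each is also closed under inversion of non-vanishing elements; for $\mathfrak W$ this uses Wiener's lemma.

The next result has no smallness assumption.

**Proposition 1.** *Let $\mathbf f_0$ be an even function with positive definite values in $\mathcal B_G$. Suppose that $\operatorname{Re}\mathbf F_0-\mathbf f_0=\sigma\mathbf h_0$, where $\mathbf F_0$ is a density whose inverse is supported on $G$, and $\mathbf F_0,\mathbf h_0$ have entries in $\mathfrak A$. Then there is a density $\mathbf F$, with entries in $\mathfrak A$ and $\mathcal{CIG}$ exactly $G$, such that $\gamma_j(\mathbf F)=\gamma_j(\mathbf f_0)$ for all $j\ge0$.*

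*Proof.* We build an approximate solution at random, and then correct it by a scalar factor, which does not change the graph.

*Step 1: test measures.* Choose $\alpha\in(0,1]$ such that $\bar w\le2^{-\alpha}$ and $\mathbf F_0,\mathbf h_0,\mathbf f_0$ are $\alpha$-Hölder. Let $M$ be a large integer, on which constants will not depend. Let $b$ be the least integer with $\bar w^b\le M^{-2}$, so that $M^2\le2^b\le M^C$. Consider the probability measures given by
$$
\mu_j(h)=\int\sigma\,\mathcal P^jh\quad(0\le j<b),\qquad\nu_\xi(h)=\mathcal P^bh(\xi)\quad(\xi\in[0,2\pi]).
$$
For $i\le b$, each gives mass at most $C\bar w^i$ to any arc $I$ shorter than $2\pi2^{-i}$. Indeed, $I$ contains at most one solution of $2^i\omega=\xi$, so $\mathcal P^j1_I\le\bar w^i$ for $j\ge i$. For $j<i$, the measure $\mu_j$ has density $\lambda^{-j}\phi_j\sigma\le C(2\bar w)^i$ by (5). In particular, an arc of length $\ell\ge2^{-b}$ has mass at most $C\ell^\alpha$.

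Write $v_l=v(2^l\cdot)$. Lemma 1(b) gives
$$
\mu_j(v_l)=1_{\{j=l\}},\qquad\mathcal P^bv_l=0,\qquad0\le j,l<b.\tag{8}
$$

*Step 2: random approximation.* By Lemma 2 and compactness, there is a finite subset of $\mathcal M_G$ whose convex hull contains a neighbourhood in $\mathcal B_G$ of the range of $\mathbf f_0$. This subset spans $\mathcal B_G$. Every $\mathbf f_0(\omega)$ is a convex combination of its members with all weights at least $c$.

Put $\delta=M^{-\alpha/(16N)}$, and divide $[\delta,\pi]$ into $M$ equal cells with centres $\omega_i$. Using these weights, draw independent matrices $\mathbf Z_i$ from the finite subset with $\mathbb E\mathbf Z_i=\mathbf f_0(\omega_i)$. The operators $\mathcal G_i\boldsymbol\Lambda=\mathbb E\langle\mathbf Z_i,\boldsymbol\Lambda\rangle\mathbf Z_i$ on $\mathcal B_G$ are uniformly positive definite. Thus $\tilde{\mathbf Z}_i=\mathcal G_i^{-1}\mathbf Z_i$ is bounded, and $\mathbb E\langle\tilde{\mathbf Z}_i,\boldsymbol\Lambda\rangle\mathbf Z_i=\boldsymbol\Lambda$.

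Define continuous functions $\mathbf K$ and $\tilde{\mathbf Z}$ as follows. On $[0,\delta]$, put $(\mathbf K,\tilde{\mathbf Z})=(\mathbf F_0^{-1},0)$. On cell $i$, put $(\mathbf K,\tilde{\mathbf Z})=(\mathbf Z_i^{-1},\tilde{\mathbf Z}_i)$, except on its initial segment of length $2^{-b}$, where we interpolate linearly from the preceding value. Extend to negative frequencies by conjugation. Then $\mathbf K$ is supported on $G$ and has eigenvalues in $[c,C]$. Let
$$
\mathbf h=\frac{\operatorname{Re}\mathbf K^{-1}-\mathbf f_0}{\sigma},\qquad\mathcal A(\omega)\boldsymbol\Lambda=\langle\tilde{\mathbf Z}(\omega),\boldsymbol\Lambda\rangle\operatorname{Re}\mathbf K^{-1}(\omega).
$$
Here $\mathbf h$ takes values in $\mathcal B_G$, and $\mathcal A(\omega)$ is a uniformly bounded operator on $\mathcal B_G$.

We claim that, for large $M$, some outcome satisfies
$$
|\mu(k)|\le M^{-c}\quad\text{for all }\mu\in\{\mu_j\}\cup\{\nu_\xi\}\text{ and }k\in\{\mathbf h,\ \mathcal A-\mathrm{Id},\ v_l(\mathcal A-\mathrm{Id}):l<b\}.\tag{9}
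$$
Outside $[-\delta,\delta]$ we have $|k|\le C\delta^{-2N}=CM^{\alpha/8}$. There are three contributions to $\mu(k)$.

- On $[-\delta,\delta]$ we have $\mathbf h=\mathbf h_0$, so $k$ is bounded and the contribution is $\mathcal O(\delta^\alpha)$.
- The interpolation segments have total mass $\mathcal O(M\bar w^b)$, so they contribute $\mathcal O(M^{\alpha/8-1})$.
- The rest of cell $i$, together with its reflection, contributes a term depending only on $\mathbf Z_i$. The expectations of these terms sum to $\mathcal O(M^{\alpha/8-\alpha})$. Each cell has mass $\mathcal O(M^{-\alpha})$, so their squared bounds sum to $\mathcal O(M^{\alpha/4-\alpha})$. By Hoeffding's inequality, their sum deviates from its mean by more than $M^{-\alpha/4}$ with probability at most $C\exp(-cM^{\alpha/4})$.

The functions $\mathcal P^bk$ have $\alpha$-Hölder constants at most $M^C$. A union bound over $j$, $l$ and a grid of $M^{C'}$ values of $\xi$, with $C'$ large, proves (9).

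*Step 3: returning to $\mathfrak A$.* Fix such an outcome. We have $\mathbf K=\mathbf F_0^{-1}+\sigma\mathbf K_1$ with $\mathbf K_1$ continuous, and
$$
\mathbf h=\mathbf h_0-\operatorname{Re}(\mathbf K^{-1}\mathbf K_1\mathbf F_0).
$$
Replace $\mathbf K_1$ and $\tilde{\mathbf Z}$ by Fejér means of high order, which preserve their symmetries and their zero entries. If necessary, add small real constants to the edge entries of $\mathbf K_1$, so that no edge entry of $\mathbf K$ vanishes identically. The resulting uniform changes in $\mathbf K$, $\mathbf h$ and $\mathcal A$ can be made arbitrarily small. All these functions now have entries in $\mathfrak A$, and (9) holds with the bound $\eta=2M^{-c}$.

*Step 4: exact correction.* For $\boldsymbol\Lambda=(\boldsymbol\Lambda_0,\dots,\boldsymbol\Lambda_{b-1})\in\mathcal B_G^b$, write $|\boldsymbol\Lambda|_1=\sum_l|\boldsymbol\Lambda_l|$ and define
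$$
\mathbf k=\mathbf h+\mathcal A\sum_lv_l\boldsymbol\Lambda_l,\qquad\boldsymbol\Xi=(\mathcal P^b\mathcal A)^{-1}\mathcal P^b\mathbf k,\qquad\mathbf k^*=\mathbf k-\mathcal A\,\boldsymbol\Xi(2^b\cdot).
$$
The inverse exists by (9), and $\mathcal P^b\mathbf k^*=0$ by construction. By (8) and (9),
$$
\sup|\boldsymbol\Xi|\le C\eta(1+|\boldsymbol\Lambda|_1),\qquad|\mu_j(\mathbf k^*)-\boldsymbol\Lambda_j|\le C\eta(1+|\boldsymbol\Lambda|_1)\quad(j<b).
$$
Now $b\eta\to0$ as $M\to\infty$. For large $M$, the affine map $\boldsymbol\Lambda\mapsto(\mu_j(\mathbf k^*))_{j<b}$ therefore has a zero with $|\boldsymbol\Lambda|_1\le Cb\eta$. At this zero, $\mathbf k^*=\mathbf h+u\operatorname{Re}\mathbf K^{-1}$, where
$$
u=\Big\langle\tilde{\mathbf Z},\ \sum_lv_l\boldsymbol\Lambda_l-\boldsymbol\Xi(2^b\cdot)\Big\rangle
$$
is real, even, belongs to $\mathfrak A$ and satisfies $\sup|u|\le Cb\eta$.

For large $M$, the function $\mathbf F=(1+\sigma u)\mathbf K^{-1}$ is thus a density with entries in $\mathfrak A$ and $\mathcal{CIG}$ exactly $G$. Since $\operatorname{Re}\mathbf F-\mathbf f_0=\sigma\mathbf k^*$, equation (5) gives
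$$
\gamma_j(\mathbf F)-\gamma_j(\mathbf f_0)=\lambda^j\int\sigma\,\mathcal P^j\mathbf k^*.
$$
This vanishes for $j<b$ by the choice of $\boldsymbol\Lambda$, and for $j\ge b$ because $\mathcal P^b\mathbf k^*=0$. ∎

### A.4 Proofs of Theorems 1 and 2 and Their Corollaries

Let $\mathbf f_B$ be the block-diagonal part of $\operatorname{Re}\mathbf f$ with respect to the components of $G$. It is even and positive definite. It has the same scale-$j$ wavelet covariance as $\mathbf f$ whenever $\boldsymbol\beta_j\in\mathcal B_G$.

*Proof of Theorem 1.* A process with $\mathcal{CIG}$ equal to $G$ has a block-diagonal density, so (C1) is necessary. The $\phi_j$ are probability densities with $\gamma_j(\sigma)=\lambda^j\to0$, so they converge weakly to the point mass at zero. By (1), the wavelet covariances of any regular process converge to the value of its density at zero. Hence (C2) is necessary.

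Conversely, assume both conditions, so that $\boldsymbol\Sigma_0=\mathbf f(0)=\mathbf f_B(0)\in\mathcal M_G$. Choose $a_0\in(0,1/2]$ with $4Na_0<a$. The function $(\mathbf f_B-\boldsymbol\Sigma_0)/\sigma^{2a_0}$ extends continuously by zero at the origin. For any $\epsilon''>0$, we can therefore find an infinitely differentiable even $\mathcal B_G$-valued function $\mathbf f_1$, equal to $\boldsymbol\Sigma_0$ near the origin, with $|\mathbf f_B-\mathbf f_1|\le\epsilon''\sigma^{2a_0}$. By Jensen's inequality, $\mathbf E_j=\gamma_j(\mathbf f_B-\mathbf f_1)$ satisfies
$$
|\mathbf E_j|\le\epsilon''\gamma_j(\sigma)^{2a_0}\le\epsilon''2^{-2a_0j}.
$$

Take $\epsilon$ below half the infimum of the eigenvalues of $\mathbf f_B$, and then take $\epsilon''$ small. Lemma 4, with exponent $a_0$, supplies $\mathbf F_0$. The function $\mathbf f_0=\mathbf f_1+\mathbf F_0-\boldsymbol\Sigma_0$ is positive definite, and $\gamma_j(\mathbf f_0)=\gamma_j(\mathbf f_B)$ for all $j$. Moreover, $(\mathbf F_0-\mathbf f_0)/\sigma=(\boldsymbol\Sigma_0-\mathbf f_1)/\sigma$ is infinitely differentiable. Proposition 1 with $\mathfrak A=\mathfrak W$, together with (1), completes the proof. ∎

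*Proof of Corollary 1.* The complete graph is always compatible. If $\mathbf Q_{p,q}(0)=0$, so is the complete graph with $(p,q)$ removed, since it is connected for $P\ge3$. The converse is (C2). ∎

*Proof of Theorem 2.* (a) Necessity follows as for (C1). For sufficiency, interpolate $\mathbf f_B$ to $\mathrm{Id}$ on shrinking neighbourhoods of zero, so that the result equals $\mathrm{Id}$ near zero. Subtract $\mathrm{Id}$, divide by $\sigma$ and approximate uniformly by polynomials. This yields even $\mathcal B_G$-valued polynomials $\mathrm{Id}+\sigma\mathbf h_n\succeq c\,\mathrm{Id}$ converging to $\mathbf f_B$ in $L^1$.

The even polynomials $\sigma\breve\Psi_1,\dots,\sigma\breve\Psi_{J_0}$ have distinct degrees, so their span contains a dual basis. Using it, we add to $\mathbf h_n$ a correction that tends uniformly to zero and makes the first $J_0$ wavelet covariances exact. For large $n$ the corrected function is positive definite. Apply Proposition 1 to it, with $\mathbf F_0=\mathrm{Id}$ and the rational algebra.

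(b) Let $\mathbf Q_0$ be the Taylor polynomial of $\mathbf Q$ at zero, of degree $2N-2$ in the variable $\sin\omega$. It is Hermitian, satisfies $\mathbf Q_0(-\omega)=\overline{\mathbf Q_0(\omega)}$, and is supported on $G$ by assumption. It is positive definite near zero, so $\mathbf F_0=(\mathbf Q_0+C\sigma\,\mathrm{Id})^{-1}$ is a rational density for large $C$.

We have $\mathbf F_0-\mathbf f=\mathcal O(|\omega|^{2N-1})$, and so the same bound holds for $\operatorname{Re}\mathbf F_0-\mathbf f_B$. This last function is even and smooth, so it vanishes to order at least $2N$. Its quotient by $\sigma$ is infinitely differentiable, and is rational if $\mathbf f$ is. Apply Proposition 1 with $\mathbf f_0=\mathbf f_B$. ∎

*Proof of Corollary 2.* Let $\mathbf H_j$ be the adjacency matrix of $H_j$. For small $\epsilon>0$, put
$$
\mathbf S_j=2^{-j}\big(\mathrm{Id}+\epsilon2^{-j^2}\mathbf H_j\big)^{-1},\qquad\mathbf f=\mathrm{Id}+\sum_{j\ge1}(\mathbf S_j-2^{-j}\mathrm{Id})\breve\Psi_j.
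$$
Each $\breve\Psi_j$ is bounded by $2^j$, has degree below $2N2^j$ and vanishes to order $2N$ at zero. The series therefore converges with all its derivatives, $\mathbf f$ is positive definite, and $\mathbf f=\mathrm{Id}+\mathcal O(\omega^{2N})$.

Since $\sum_{j\le n}2^{-j}\breve\Psi_j=1-2^{-n}\phi_n\to1$ in $L^1$, the density $\mathbf f$ has wavelet spectrum $\{\mathbf S_j\}$. It is a polynomial if all but finitely many $H_j$ are empty. Theorem 2(b) now applies. ∎

### A.5 Proof of Theorem 3

We shall write the periodograms under both laws as linear images of one vector of independent Gamma variables. The first lemma compares such images.

**Lemma 5.** *Let $P\ge3$, and let $\mathbf x$ have independent $\mathrm{Gamma}(P,1)$ coordinates. If $\mathsf H$ is a square matrix with $|\mathsf H|\le1/2$, then*
$$
d_{\mathrm{TV}}\{\mathbf x,(\mathrm{Id}+\mathsf H)\mathbf x\}\le C(|\mathsf H|+|\mathsf H\mathbf 1|),
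$$
*where $\mathbf 1$ is the vector of ones and $C$ depends only on $P$.*

*Proof.* Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. For $t\in[0,1]$, put $\varphi_t(\mathbf x)=\varphi\{(\mathrm{Id}+t\mathsf H)\mathbf x\}$ and $\mathsf A=(\mathrm{Id}+t\mathsf H)^{-1}\mathsf H$. With $\zeta_i=(P-1)/x_i-1$, integration by parts gives
$$
\frac{d}{dt}\mathbb E\varphi_t=\mathbb E(\nabla\varphi_t\cdot\mathsf A\mathbf x)=-\mathbb E\{\varphi_t\,(\operatorname{tr}\mathsf A+\boldsymbol\zeta^\top\mathsf A\mathbf x)\}.
$$
Write $\tilde x_i=x_i-P$. Then $\mathbb E\zeta_i=\mathbb E\tilde x_i=0$ and $\mathbb E\zeta_i\tilde x_i=-1$. Both $\zeta_i$ and $\zeta_i\tilde x_i$ are square integrable because $P\ge3$. Now
$$
\operatorname{tr}\mathsf A+\boldsymbol\zeta^\top\mathsf A\mathbf x=P\boldsymbol\zeta^\top\mathsf A\mathbf 1+\sum_i\mathsf A_{ii}(1+\zeta_i\tilde x_i)+\sum_{i\ne k}\mathsf A_{ik}\zeta_i\tilde x_k.
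$$
By independence, this has $L^2$ norm at most $C(|\mathsf A\mathbf 1|+|\mathsf A|)\le2C(|\mathsf H\mathbf 1|+|\mathsf H|)$. Integrate over $t$ and take the supremum over $\varphi$. ∎

Let $\mathrm{av}_n$ denote the average over the $2^n$ frequencies $2\pi k/2^n$. As in (4),
$$
\mathrm{av}_J(\phi_jh)=\mathrm{av}_{J-j}(\mathcal R^jh),\qquad0\le j\le J.\tag{10}
$$
Fix $r\in(\bar w,1)$ and put $\kappa=\lambda\sqrt{2r}$. The next lemma gives an approximate dual system for the $\phi_j$ that is spread over many frequencies, even at the coarsest scales.

**Lemma 6.** *For large $J$, there are even functions $\chi_0,\dots,\chi_{J-1}$, vanishing at $0$ and $\pi$, such that:*

*(a) the matrix $\mathsf D=\big(\kappa^{l-j}\mathrm{av}_J(\phi_j\chi_l)\big)_{0\le j,l<J}$ has an inverse of operator norm at most $C$;*

*(b) $\sum_l\kappa^{2l}\sup\chi_l^2\le C$;*

*(c) $2^{-J}\sum_{j,l}\kappa^{2(l-j)}\mathrm{av}_J(\phi_j^2\chi_l^2)\le Cr^{J/2}$.*

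*Proof.* Fix $n_0$ with $2^{n_0}>\deg\sigma+\deg v$. For $l\le J-n_0$, put $v^{[l]}=v$. For the remaining $l$, put $v^{[l]}=2^{J-l}(1_{\{\pi\}}-1_{\{0\}})/\sigma(\pi)$. In both cases $|v^{[l]}|\le C$ and $\mathcal R(\sigma v^{[l]})=0$; in the second case this holds because $m\sigma$ vanishes at $0$ and $\pi$. With $l'=\lfloor l/2\rfloor$, define
$$
\chi_l(\omega)=\lambda^{l'-l}\sigma(2^{l'}\omega)\,v^{[l]}(2^l\omega).
$$
This function is even and vanishes at $0$ and $\pi$.

By (10), $\mathrm{av}_J(\phi_j\chi_l)=0$ for $j>l$. For $j\le l$, it equals
$$
\lambda^{-i}\,\mathrm{av}_{J-l+i}\{\sigma\,v^{[l]}(2^i\cdot)\},\qquad i=l-\max(j,l').
$$
If $l\le J-n_0$, the polynomial in braces has degree below $2^{J-l+i}$. Its average is then its integral, and the expression is $1_{\{j=l\}}$ by Lemma 1(b). For the remaining $l$, the expression is $1$ when $i=0$. It is $0$ when $i\ge n_0$, because $\sigma$ then averages to one over the solutions of $2^i\omega=\xi$ for every $\xi$. Thus, for large $J$, the matrix $\mathsf D$ is the identity apart from a unit triangular block of size $2n_0$ with bounded entries. This proves (a).

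Part (b) follows from $\kappa^{2l}\lambda^{2(l'-l)}\le C(2r\lambda)^l\le Cr^l$.

For (c), put $n=\max(j-l',0)$. We have $\phi_j\le2^j$, and $\phi_j=\phi_{l'}\,\phi_{j-l'}(2^{l'}\cdot)$ for $j\ge l'$. Hence (5) and (10) give
$$
\phi_j\,\sigma(2^{l'}\cdot)\le C2^j(\lambda\bar w)^n,\qquad\mathrm{av}_J\{\phi_j\,\sigma(2^{l'}\cdot)\}\le C\lambda^n.
$$
Multiplying these bounds,
$$
\kappa^{2(l-j)}\mathrm{av}_J(\phi_j^2\chi_l^2)\le C2^lr^{l-l'}\times\begin{cases}(\bar w/r)^{j-l'},&j\ge l',\\(r\lambda^2)^{l'-j},&j<l'.\end{cases}
$$
The sum over $j$ is at most $C(2\sqrt r)^l$. Since $2\sqrt r>1$, summing over $l<J$ proves (c). ∎

*Proof of Theorem 3.* (a) For small $\epsilon$, the function $\mathbf F=\mathbf f_{G,\epsilon}$ is a real, even, positive definite polynomial. Its inverse is a positive scalar function times the matrix inside (3), so its graph is exactly $G$. Furthermore, $\mathbf F-\mathrm{Id}$ is a linear combination of the $z_S$, $S\ne\emptyset$, with matrix coefficients of order $\mathcal O(\epsilon)$. Lemma 3(b) and (1) give $\boldsymbol\beta_j=\mathrm{Id}$.

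(b) We may assume that $J$ is large, by increasing $C$. The expansion just used also gives
$$
|\mathbf F-\mathrm{Id}|\le C\epsilon\sigma,\qquad\mathbf F(\pi)=\mathrm{Id},\qquad\mathrm{av}_J\{\phi_j(\mathbf F-\mathrm{Id})\}=0\quad(0\le j<J).\tag{11}
$$
For $j$ above a constant, the last identity follows from (10) and Lemma 3(b). For the remaining $j$, the grid average equals the integral once $J$ is large.

*Step 1: reduction to independent frequencies.* Replace the block Toeplitz covariance matrix of the sample by the block circulant matrix with symbol $\mathbf F$. The two differ in a bounded number of entries, each by $\mathcal O(\epsilon)$, and both have eigenvalues in $[1/2,2]$. The Gaussian Kullback–Leibler formula and Pinsker's inequality show that the law changes by $\mathcal O(\epsilon)$ in total variation.

Under the circulant law, the vectors $\mathbf d(\omega)=T^{-1/2}\sum_t\mathbf X_te^{-\mathrm i\omega t}$ at Fourier frequencies in $[0,\pi]$ are independent. Let $\Omega$ be the set of those in $(0,\pi)$. For $\omega\in\Omega$, the vector $\mathbf d(\omega)$ is circular complex Gaussian with covariance $\mathbf F(\omega)$.

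Parseval's identity gives $\bar{\mathbf I}_j=\mathrm{av}_J(\breve\Psi_j\mathbf d\mathbf d^H)$. We have $\breve\Psi_j(0)=0$, and $\phi_J$ vanishes on $\Omega$. The periodograms are therefore a fixed function of $\mathbf d(\pi)$ and
$$
\mathbf Y=\Big(\frac{2\kappa^{-j}}T\sum_{\omega\in\Omega}\phi_j(\omega)\operatorname{Re}\mathbf d(\omega)\mathbf d(\omega)^H\Big)_{0\le j<J}.
$$
By (11), $\mathbf d(\pi)$ has the same law as under white noise. It is independent of $\mathbf Y$, so it suffices to compare the two laws of $\mathbf Y$.

*Step 2: conditioning on directions.* Write $\mathbf d(\omega)=x_\omega^{1/2}\mathbf F^{1/2}(\omega)\boldsymbol\theta_\omega$. Here the $x_\omega$ are $\mathrm{Gamma}(P,1)$, the $\boldsymbol\theta_\omega$ are uniform on the complex unit sphere, and all are independent. Put
$$
\mathbf y_\omega=\operatorname{Re}\boldsymbol\theta_\omega\boldsymbol\theta_\omega^H,\qquad\mathbf y'_\omega=\mathbf F^{1/2}(\omega)\,\mathbf y_\omega\,\mathbf F^{1/2}(\omega)-\mathbf y_\omega.
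$$
Define linear maps from $\mathbb R^\Omega$ to $J$-tuples of symmetric matrices by
$$
(\mathsf V\mathbf x)_j=\frac{2\kappa^{-j}}T\sum_{\omega\in\Omega}\phi_j(\omega)x_\omega\mathbf y_\omega,\qquad(\mathsf W\mathbf x)_j=\frac{2\kappa^{-j}}T\sum_{\omega\in\Omega}\phi_j(\omega)x_\omega\mathbf y'_\omega.
$$
As $\mathbf F$ is real, $\mathbf Y$ has the law of $(\mathsf V+\mathsf W)\mathbf x$. Under white noise it has the law of $\mathsf V\mathbf x$.

By (11), $|\mathbf y'_\omega|\le C\epsilon\sigma(\omega)$. By (5) and (10), $\mathrm{av}_J(\phi_j^2\sigma^2)\le C(2\lambda^2\bar w)^j$. Thus
$$
|\mathsf W|^2\le\frac{C\epsilon^2}T\sum_j(\bar w/r)^j\le\frac{C\epsilon^2}T.\tag{12}
$$
Since $\mathbb E\mathbf y'_\omega=\{\mathbf F(\omega)-\mathrm{Id}\}/P$, equation (11) gives $\mathbb E\mathsf W\mathbf 1=0$. The columns of $\mathsf W$ are independent, so
$$
\mathbb E|\mathsf W\mathbf 1|^2\le C\epsilon^2/T.\tag{13}
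$$

*Step 3: a right inverse for $\mathsf V$.* The operator $\mathcal G\boldsymbol\Lambda=\mathbb E\langle\mathbf y_\omega,\boldsymbol\Lambda\rangle\mathbf y_\omega$ on real symmetric matrices is positive definite, because $\langle\mathbf y_\omega,\boldsymbol\Lambda\rangle=\boldsymbol\theta_\omega^H\boldsymbol\Lambda\boldsymbol\theta_\omega$. Define a map from $J$-tuples to $\mathbb R^\Omega$ by
$$
(\mathsf U\boldsymbol\Lambda)_\omega=\sum_{l<J}\kappa^l\chi_l(\omega)\langle\mathbf y_\omega,\mathcal G^{-1}\boldsymbol\Lambda_l\rangle.
$$
Lemma 6(b) gives $|\mathsf U|^2\le CT$. Since the $\chi_l$ are even and vanish at $0$ and $\pi$, we have $\mathbb E\mathsf{VU}=\mathsf D\otimes\mathrm{Id}$. Independence across frequencies and Lemma 6(c) give
$$
\mathbb E|\mathsf{VU}-\mathsf D\otimes\mathrm{Id}|^2\le Cr^{J/2}.
$$
By Lemma 6(a) and Chebyshev's inequality, $\mathsf{VU}$ has an inverse of operator norm at most $C$, outside an event of probability $\mathcal O(r^{J/2})=\mathcal O(T^{-c})$. This event depends only on the directions.

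*Step 4: comparison.* Outside that event, put $\mathsf H=\mathsf U(\mathsf{VU})^{-1}\mathsf W$. Then $\mathsf V+\mathsf W=\mathsf V(\mathrm{Id}+\mathsf H)$. By (12), $|\mathsf H|\le C\epsilon$, which is at most $1/2$ for small $\epsilon_0$. Also $|\mathsf H\mathbf 1|\le C\sqrt T\,|\mathsf W\mathbf 1|$.

Condition on the directions. Applying $\mathsf V$ cannot increase total variation, so Lemma 5 bounds the distance between the two conditional laws of $\mathbf Y$ by $C(\epsilon+\sqrt T\,|\mathsf W\mathbf 1|)$. Averaging over the directions with (13), and adding the exceptional probability, proves (b).

(c) Let $\mathbb P_0$ denote the white noise law. Part (b) gives $\mathbb P_{G,\epsilon}(\hat G=G)\le\mathbb P_0(\hat G=G)+C(\epsilon+T^{-c})$. The probabilities $\mathbb P_0(\hat G=G)$ sum to one, so averaging over $G$ proves the claim. ∎
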